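# When Can Deviations Force Strong Convergence of Projective Splitting?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study projective splitting with deviations on an infinite-dimensional real Hilbert space. The first deviation is zero, and the step sizes and relaxation parameters range over fixed nondegenerate compact intervals. The safeguard of the method passes a fraction $\xi_k\in[0,1]$ of a computable budget to the next deviation, and weak convergence is known when $\sup_k\xi_k<1$.

We prove that some deterministic online choice of deviations and relaxation parameters makes the resolvent points converge strongly to a primal-dual solution of every solvable problem if and only if $\sum_k(1-\xi_k)<\infty$. Our rule is explicit, leaves the update formula unchanged, and needs no additional resolvent. No such rule does the same for the base iterates, whatever the $\xi_k$. If $\{\xi_k\}$ is nondecreasing and the series diverges, even deviations chosen with full knowledge of the problem fail on some convex minimization problem, from an open set of starting points. Finally, if $\sup_k\xi_k<1$, strong convergence from all starting points is a property of the problem alone.

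**Keywords:** Projective Splitting; Deviations; Strong Convergence; Monotone Operators.

**2020 Mathematics Subject Classification:** 47H05; 47J25; 49M27; 90C25.

## 1. Introduction

Given maximal monotone operators $T_1,\dots,T_n$ on a real Hilbert space $\mathcal H$, with $n\ge1$, we study the inclusion

$$0\in\sum_{i=1}^nT_i(z)\tag{1.1}$$

and its extended solution set

$$\mathcal S=\Big\{(z,w_1,\dots,w_{n-1}):\ w_i\in T_iz\ \ (i<n),\ \ -\sum_{i<n}w_i\in T_nz\Big\}.$$

All problems in this paper are assumed solvable, that is, $\mathcal S\ne\emptyset$.

Projective splitting, due to Eckstein and Svaiter [12], evaluates one resolvent of each $T_i$ per iteration. The resulting *resolvent points* $(x_i^k,y_i^k)$ define a half-space containing $\mathcal S$, and the *base iterate* $p^k=(z^k,w^k)$ moves along its normal.

Building on [2, 21], Bello and Yusuf [7] evaluate the resolvents at $p^k+v^k$ instead of $p^k$. The deviation $v^k$ may have any direction, but it must obey the safeguard

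$$\frac{\beta_{k+1}}{2-\beta_{k+1}}\|v^{k+1}\|^2\le\xi_kl_k^2,\tag{1.2}$$

where $\beta_k$ is the relaxation parameter and $l_k$ is computable. They prove weak convergence when $\xi_k$ stays away from $1$. Factors up to $1$ have been considered for forward-backward splitting in [22].

The proof of [7, Lemma 4.4] asserts in passing that $\{p^k\}$ is a Cauchy sequence. This does not follow from the estimates given there, and weak convergence does not need it (Remark 3.2). It does suggest a question: *can the freedom in the deviations be used to make the convergence strong?*

Strong convergence can fail for the proximal point method [13], alternating projections [15], the Douglas–Rachford method [8, 9] and FISTA [6]. These examples concern prescribed iterations, whereas a counterexample here must defeat every choice of deviations.

The usual remedies replace the update, either by anchoring [14] or by a projection onto two half-spaces [3, 23]. The authors in [10, 17] obtain strongly convergent variants of projective splitting by modifying the update. To our knowledge, it has not been asked whether strong convergence can be forced while the update is kept.

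In this work, we answer the question. Suppose that $\dim\mathcal H=\infty$, that $v^1=0$, and that the parameters lie in the intervals (2.1). An *online rule* chooses the parameters deterministically from the starting point and the resolvent points already computed.

1. An online rule that makes the resolvent points converge strongly on every problem exists **if and only if $\sum_k(1-\xi_k)<\infty$** (Theorem 5.6). Our rule varies $\beta_k$ within an arbitrarily short interval. It also gives a weak-to-strong principle for general separator-projection methods (Theorem 3.4).
2. No online rule makes $z^k$ converge strongly to a solution of every problem, even if $\xi_k\equiv1$ (Theorem 5.4).
3. For nondecreasing $\{\xi_k\}$, choices made with full knowledge of the problem can always achieve this exactly when the same series converges (Corollary 4.2 and Theorem 5.5).
4. If $\sup_k\xi_k<1$, deviations can neither create nor destroy strong convergence from all starting points (Theorem 4.4).

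The last result is in the tradition of the asymptotic equivalence theorems in [11, 13, 20]. Those use square-summable steps or a subdifferential operator. Ours needs neither and allows arbitrary safeguarded deviations.

Section 2 collects the facts we need. Section 3 constructs the rule in an abstract framework, and Section 4 treats projective splitting. Section 5 contains the counterexamples and the sharp threshold. Section 6 concludes.

## 2. Preliminaries

We write $t^+=\max\{t,0\}$ and give $\mathcal K=\mathcal H^n$ the product norm. For $p=(z,w_1,\dots,w_{n-1})$ we put $w_n=-\sum_{i<n}w_i$. Throughout, we fix a sequence $\{\xi_k\}\subset[0,1]$ and intervals

$$[\underline\rho,\overline\rho]\subset(0,\infty),\qquad[\underline\beta,\overline\beta]\subset(0,2),\qquad\underline\beta<\overline\beta.\tag{2.1}$$

The Kuhn–Tucker operator of (1.1) is

$$\mathcal A(z,w)=\Big(T_nz+\sum_{i<n}w_i\Big)\times\prod_{i<n}\big(T_i^{-1}w_i-z\big).$$

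Its zero set is $\mathcal S$. It is the sum of a maximal monotone operator and a bounded skew operator. Hence it is maximal monotone, and its graph is sequentially weak-strong closed [4, Corollary 25.5 and Proposition 20.38].

The next lemma collects standard estimates; see [7, 12].

**Lemma 2.1.** *Let $\hat p=(\hat z,\hat w)\in\mathcal K$ and $\rho_i\in[\underline\rho,\overline\rho]$, and let*

$$x_i+\rho_iy_i=\hat z+\rho_i\hat w_i,\qquad y_i\in T_ix_i,\qquad i=1,\dots,n.\tag{2.2}$$

*Put $\mu=\frac12\min\{\underline\rho,1/\overline\rho\}$ and*

$$q=(x_n,y_1,\dots,y_{n-1}),\qquad g=\Big(\sum_iy_i,\ x_1-x_n,\dots,x_{n-1}-x_n\Big),$$

$$\varphi(p)=\sum_i\langle z-x_i,y_i-w_i\rangle,\qquad D^2=\sum_i\big(\|x_i-\hat z\|^2+\|y_i-\hat w_i\|^2\big).$$

*Then the following hold:*

*(a) $g\in\mathcal Aq$ and $\varphi(p)=\langle g,p-q\rangle$. In particular, $\varphi\le0$ on $\mathcal S$.*

*(b) $\|\hat p-q\|\le D$, $\ \|g\|^2\le2nD^2$, and $\mu D^2\le\varphi(\hat p)\le\|g\|D$.*

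*(c) $g=0$ if and only if $\hat p\in\mathcal S$.*

*Proof.* The inclusion in (a) is immediate. The function $\varphi$ is affine, has gradient $g$, and vanishes at $q$.

The first bound in (b) is clear. The second follows from $\sum_i\hat w_i=0$ and the Cauchy–Schwarz inequality. By (2.2), the $i$th term of $\varphi(\hat p)$ equals both $\rho_i\|y_i-\hat w_i\|^2$ and $\rho_i^{-1}\|x_i-\hat z\|^2$. This gives the lower bound on $\varphi(\hat p)$, and (a) gives the upper bound.

Either condition in (c) forces $D=0$, and then both hold. □

**Lemma 2.2.** [1] *If $J$ is an odd, firmly nonexpansive self-map of a Hilbert space, then $\{J^kp\}$ converges strongly for every $p$.*

## 3. Forcing Strong Convergence in the Abstract Framework

In this section, $\mathcal S$ may be any nonempty closed convex subset of a Hilbert space $\mathcal K$. The following is [7, Algorithm 1], with strict separation and with $\xi_k$ allowed to reach $1$.

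> **Algorithm 1: Separator-Projection with Deviations**
>
> **Step 0:** Take $p^1,v^1\in\mathcal K$ and $\beta_1\in[\underline\beta,\overline\beta]$. Set $k=1$.
>
> **Step 1:** Put $\hat p^k=p^k+v^k$. If $\hat p^k\in\mathcal S$, stop.
>
> **Step 2:** Obtain a closed half-space $H_k\supseteq\mathcal S$ with $\hat p^k\notin H_k$. Let $\tilde p^{k+1}$ be the projection of $\hat p^k$ onto $H_k$.
>
> **Step 3:** Put $\Delta^k=\beta_k(\tilde p^{k+1}-\hat p^k)$ and $p^{k+1}=p^k+\Delta^k$.
>
> **Step 4:** Select $\beta_{k+1}\in[\underline\beta,\overline\beta]$ and $v^{k+1}$ satisfying (1.2), where
> $$l_k^2=\beta_k(2-\beta_k)\Big\|\tilde p^{k+1}-p^k-\frac{1-\beta_k}{2-\beta_k}v^k\Big\|^2.$$
> Increase $k$ and return to Step 1.

A *run* is any finite or infinite sequence generated in this way. A *run from $p$* has $p^1=p$ and $v^1=0$. The latter restriction is needed because the safeguard does not constrain $v^1$.

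Put $c_k=(2-\beta_k)/\beta_k$. Choosing $\beta_k$ amounts to choosing $c_k$ in an interval $[\underline c,\overline c]$ with $0<\underline c<\overline c$. We define $b_k$ and rewrite $l_k$ as

$$b_k:=\frac{\|v^k\|}{\sqrt{c_k}},\qquad l_k=\frac{\|v^k+c_k\Delta^k\|}{\sqrt{c_k}}.\tag{3.1}$$

The safeguard then reads $b_{k+1}^2\le\xi_kl_k^2$, and the triangle inequality gives

$$|l_k-b_k|\le\sqrt{c_k}\,\|\Delta^k\|\le b_k+l_k.\tag{3.2}$$

The following is a form of [7, Lemma 3.2].

**Lemma 3.1.** *For every $p\in H_k$,*

$$\|p^{k+1}-p\|^2+l_k^2\le\|p^k-p\|^2+b_k^2,$$

*with equality on the boundary of $H_k$. Consequently, for $p^*\in\mathcal S$, the sequence $\|p^k-p^*\|^2+b_k^2$ is nonincreasing and*

$$\sum_k(1-\xi_k)l_k^2\le\sum_k(l_k^2-b_{k+1}^2)\le\|p^1-p^*\|^2+b_1^2.\tag{3.3}$$

*Proof.* By (3.1) and $1+c_k=2/\beta_k$, the left side of the first inequality minus its right side equals

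$$2\langle\Delta^k,\hat p^k-p\rangle+\frac2{\beta_k}\|\Delta^k\|^2=2\langle\Delta^k,\tilde p^{k+1}-p\rangle.$$

This is nonpositive on $H_k$ and zero on its boundary. The remaining claims follow from the safeguard and summation. □

**Remark 3.2.** If $\sup_k\xi_k<1$, then (3.2) and (3.3) give $\Delta^k\to0$. This is all that [7, Lemma 4.4] requires.

We now assume that $\sum_k(1-\xi_k)<\infty$ and construct the deviations. Auxiliary points trail the iterate, one at each length scale, and moving any of them consumes part of the finite sum (3.3). Each point follows Moreau's catching-up scheme [18], also known as the play operator of hysteresis theory [16].

> **Rule T: Deviations from Trailing Points**
>
> **Step 0:** Fix $\gamma>0$ and $\sigma\in(0,1)$ with $\underline c\le\gamma^2(1-\sigma)^4$ and $\gamma^2(1+\sigma)^2\le\overline c$. Fix $\bar k$ with $\prod_{k\ge\bar k}\sqrt{\xi_k}\ge1-\sigma$, and nondecreasing positive integers $M_k\to\infty$. Put
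> $$\gamma_k=\gamma\prod_{\bar k\le j<k}\sqrt{\xi_j}\qquad(k\ge\bar k).$$
> Use $v^k=0$ and $\beta_k=\underline\beta$ for $k<\bar k$. Set $R=0$ and open an epoch at $\bar k$.
>
> **Step 1 (opening an epoch at $k_0$):** Take $v^{k_0}=0$ and $c_{k_0}=\gamma_{k_0}^2$. When $\tilde p^{k_0+1}$ is known, write $\tilde p^{k_0+1}-p^{k_0}=\delta e$ with $\delta>0$ and $\|e\|=1$. Set
> $$R\leftarrow\max\{2R,\delta/\sigma\},\qquad\eta=\delta/R^2,\qquad a_m^{k_0}=0\quad(m\ge1).$$
>
> **Step 2:** At each later index $k$, put $u^k=p^k-p^{k_0}$. If $\|u^k\|>R$, open a new epoch at $k$. Otherwise, let $a_m^k$ be the projection of $a_m^{k-1}$ onto the closed ball with center $u^k$ and radius $r_m^k$, and go to Step 3. Here $r_m^k=2^{-m}R$ for $m\le M_k$, and $r_m^k=0$ for $m>M_k$.
>
> **Step 3:** Put
> $$\nu^k=e-\eta\sum_{m\ge1}2^{-m}a_m^k,\qquad\psi_k=\langle\nu^k,u^k\rangle+\frac\eta2\sum_{m\ge1}2^{-m}\|a_m^k\|^2,$$
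> and take
> $$v^k=\gamma_k^2\,\psi_k^+\,\nu^k,\qquad c_k=\gamma_k^2\|\nu^k\|^2.$$

The formulas in Step 3 also hold at $k_0$, with $u^{k_0}=0$. Since $a_m^k=u^k$ for $m>M_k$, the rule stores $M_k+O(1)$ vectors, and $M_k$ may grow as slowly as desired.

**Lemma 3.3.** *Rule T satisfies the safeguard and keeps $c_k$ in $[\underline c,\overline c]$. If $k$ and $k+1$ belong to the same epoch, then*

$$\xi_kl_k^2\ge b_{k+1}^2+2\eta\gamma_{k+1}^2\psi_{k+1}^+\sum_{m\ge1}2^{-m}r_m^{k+1}\|a_m^{k+1}-a_m^k\|.\tag{3.4}$$

*Proof.* The point $a_m^k$ lies on the segment from $a_m^{k-1}$ to $u^k$, so $\|a_m^k\|\le R$. Hence $\|\nu^k-e\|\le\eta R\le\sigma$. Since $(1-\sigma)\gamma\le\gamma_k\le\gamma$, we obtain $c_k\in[\underline c,\overline c]$.

We have $\psi_k=\Psi(u^k,a^k)$, where

$$\Psi(u,a)=\langle e,u\rangle-\frac\eta2\|u\|^2+\frac\eta2\sum_m2^{-m}\|u-a_m\|^2.\tag{3.5}$$

The function $\Psi(\cdot,a^k)$ is affine with gradient $\nu^k$. Therefore

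$$\psi_k+\langle\nu^k,\Delta^k\rangle=\Psi(u^{k+1},a^k)=\psi_{k+1}+\pi_k,$$

where

$$\pi_k=\frac\eta2\sum_m2^{-m}\big(\|u^{k+1}-a_m^k\|^2-\|u^{k+1}-a_m^{k+1}\|^2\big).$$

If the $m$th point moves, its distance to $u^{k+1}$ drops from $r_m^{k+1}+\|a_m^{k+1}-a_m^k\|$ to $r_m^{k+1}$. Thus

$$\pi_k\ge\eta\sum_m2^{-m}r_m^{k+1}\|a_m^{k+1}-a_m^k\|\ge0.$$

By (3.1), $b_k=\gamma_k\psi_k^+$. Taking the component of $v^k+c_k\Delta^k$ along $\nu^k$, we get

$$l_k\ge\gamma_k\big(\psi_k^++\langle\nu^k,\Delta^k\rangle\big)\ge\gamma_k(\psi_{k+1}+\pi_k).$$

It follows that $l_k^2\ge\gamma_k^2\big((\psi_{k+1}^+)^2+2\psi_{k+1}^+\pi_k\big)$, the case $\psi_{k+1}\le0$ being trivial. Multiplying by $\xi_k$ gives (3.4), and hence the safeguard. At all other steps $v^{k+1}=0$. □

**Theorem 3.4.** *Suppose that $\sum_k(1-\xi_k)<\infty$, and consider an infinite run of Algorithm 1 with Rule T. Assume that*

$$\Delta^k\to0\quad\Longrightarrow\quad\text{every weak cluster point of }\{\hat p^k\}\text{ lies in }\mathcal S.\tag{3.6}$$

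*Then $\{p^k\}$ and $\{v^k\}$ converge strongly, and $\{\hat p^k\}$ converges strongly to a point of $\mathcal S$.*

*Proof.* The sequence $\{p^k\}$ is bounded by Lemma 3.1, and $R$ at least doubles with each epoch. So there is a last epoch, in which we now work. By (3.3) and (3.4),

$$\sum_k\psi_{k+1}^+\|a_m^{k+1}-a_m^k\|<\infty\qquad\text{for every }m.\tag{3.7}$$

We first show that $\limsup_k\psi_k>0$. Otherwise $b_k\to0$, so $l_k\to0$ by (3.3) and $\Delta^k\to0$ by (3.2). By (3.6), a subsequence of $\{p^k\}$ then converges weakly to some $p^*\in\mathcal S$. Since $p^*\in H_{k_0}$, we have $\langle e,p^*-p^{k_0}\rangle\ge\delta$. But (3.5) gives $\psi_k\ge\langle e,u^k\rangle-\delta/2$. Hence $\limsup_k\psi_k\ge\delta/2$, a contradiction.

Fix $\chi>0$ with $\limsup_k\psi_k>2\chi$. Call a pair $j<k$ *high* if $\psi_i\ge\chi$ for all $j<i\le k$. For such a pair,

$$\|a_m^k-a_m^j\|\le\frac1\chi\sum_{i\ge j}\psi_{i+1}^+\|a_m^{i+1}-a_m^i\|,\qquad\|u^k-u^j\|\le2^{1-m}R+\|a_m^k-a_m^j\|.$$

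By (3.7), the first bound tends to zero as $j\to\infty$, for each fixed $m$. Since $m$ is arbitrary in the second bound, $u^k-u^j\to0$ as well. All these points have norm at most $R$, and the weights $2^{-m}$ are summable. Therefore

$$\|u^k-u^j\|+\|\nu^k-\nu^j\|+|\psi_k-\psi_j|\to0\quad\text{as }j\to\infty,\text{ uniformly over high pairs.}\tag{3.8}$$

Suppose that $\psi_j<\chi$ for infinitely many $j$. Take a large $k$ with $\psi_k>2\chi$, and let $j<k$ be the last index with $\psi_j<\chi$. This produces high pairs with $j$ arbitrarily large and $\psi_k-\psi_j>\chi$, contrary to (3.8).

Hence all pairs with $j$ large are high. By (3.8), the sequences $\{u^k\}$, $\{\nu^k\}$ and $\{\psi_k\}$ are Cauchy. As $\{\gamma_k\}$ converges, so do $\{p^k\}$, $\{v^k\}$ and $\{\hat p^k\}$. In particular $\Delta^k\to0$, and (3.6) places the limit of $\{\hat p^k\}$ in $\mathcal S$. □

## 4. Projective Splitting with Deviations

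We return to problem (1.1). The next scheme is [7, Algorithm 2].

> **Algorithm 2: Projective Splitting with Deviations**
>
> Run Algorithm 1 with the following half-spaces.
>
> **Step 1:** Select $\rho_i^k\in[\underline\rho,\overline\rho]$ and compute $(x_i^k,y_i^k)$ from (2.2) with $\hat p=\hat p^k$.
>
> **Step 2:** Form $q^k,g^k,\varphi_k,D_k$ as in Lemma 2.1. If $g^k=0$, stop.
>
> **Step 3:** Take $H_k=\{\varphi_k\le0\}$, so that
> $$p^{k+1}=p^k-h_kg^k,\qquad h_k=\beta_k\varphi_k(\hat p^k)/\|g^k\|^2.$$

Lemma 2.1(b) gives

$$D_k\le\|g^k\|/\mu,\qquad\underline h:=\frac{\underline\beta\mu}{2n}\le h_k\le\frac{\overline\beta}\mu=:\overline h.\tag{4.1}$$

Together with (3.1) and (3.2), this yields a constant $C$, depending only on $n$ and (2.1), such that

$$\|v^k\|+\|\Delta^k\|+\|g^k\|+D_k\le C(b_k+l_k).\tag{4.2}$$

We call a run *successful* if it stops, or if there is $(\bar z,\bar w)\in\mathcal S$ such that

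$$x_i^k\to\bar z\quad\text{and}\quad y_i^k\to\bar w_i\quad\text{strongly},\qquad i=1,\dots,n.$$

**Theorem 4.1.** *If $\sum_k(1-\xi_k)<\infty$, then every run of Algorithm 2 with Rule T is successful, for every choice of $\rho_i^k\in[\underline\rho,\overline\rho]$.*

*Proof.* Consider an infinite run. If $\Delta^k\to0$, then $g^k\to0$ and $D_k\to0$ by (4.1), so $\hat p^k-q^k\to0$. Since $g^k\in\mathcal Aq^k$, the closedness of the graph of $\mathcal A$ gives (3.6).

Theorem 3.4 now shows that $\hat p^k$ converges to a point of $\mathcal S$ and that $\Delta^k\to0$. Hence $D_k\to0$, which is the claim. □

The deviations of Rule T do not tend to zero, so $p^k$ and $\hat p^k$ have different limits. Suitably timed restarts remove the difference.

**Corollary 4.2.** *Suppose that $\sum_k(1-\xi_k)<\infty$. For every problem and every $p\in\mathcal K$, some run from $p$ either stops or has $p^k$, $\hat p^k$ and $q^k$ converging strongly to the same point of $\mathcal S$.*

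*Proof.* Write $\varrho_k=\operatorname{dist}(p^k,\mathcal S)$ and fix $\vartheta\in(\overline c/(1+\overline c),1)$. Start Rule T at an index $j$ with $v^j=0$, and suppose that the run does not stop. Then $\varrho_j>0$.

Lemma 3.1 gives $\varrho_k^2+b_k^2\le\varrho_j^2$. Since $\operatorname{dist}(\hat p^k,\mathcal S)\to0$, we also have $\varrho_k\le\sqrt{\overline c}\,b_k+o(1)$. So $\varrho_k^2\le\vartheta\varrho_j^2$ for some $k>j$. At that index, take $v^k=0$ and start the rule afresh.

Repeating this makes $\varrho_j\to0$ along the restart indices. For such an index $j$ and all $k\ge j$, Lemma 3.1 gives

$$\|p^k-P_{\mathcal S}p^j\|^2+b_k^2\le\varrho_j^2.$$

Thus $p^k$ converges to a point of $\mathcal S$ and $v^k\to0$. Finally, $D_k\to0$ by (4.1). □

These restart times use the unknown distance to $\mathcal S$. Theorem 5.4 shows that they cannot be found online.

We next consider the regime $\sup_k\xi_k<1$ of [7]. A locally absolutely continuous $\zeta:[0,\infty)\to\mathcal K$ is a *finite-energy curve* if there is a measurable $\tilde\zeta$ such that $-\dot\zeta\in\mathcal A\tilde\zeta$ almost everywhere and

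$$E:=\int_0^\infty\varepsilon(t)^2\,dt<\infty,\qquad\varepsilon^2:=\|\dot\zeta\|^2+\|\zeta-\tilde\zeta\|^2.$$

For a run, put $t_1=0$, $t_{k+1}=t_k+h_k$, and $p(t)=p^k-(t-t_k)g^k$ on $[t_k,t_{k+1}]$.

**Lemma 4.3.** *Suppose that $\xi_k\le1-\epsilon$ for all $k$, where $\epsilon>0$. For every finite-energy curve $\zeta$, every run with $v^1=0$, and every index $N$ of that run,*

$$\|p^N-\zeta(t_N)\|^2+b_N^2\le\|p^1-\zeta(0)\|^2+\big(1+4C^2\overline h/\epsilon\big)E.$$

*Proof.* Monotonicity gives $\langle g^k+\dot\zeta,q^k-\tilde\zeta\rangle\ge0$. By (4.2), almost everywhere on $[t_k,t_{k+1}]$,

$$\begin{aligned}\frac d{dt}\|p-\zeta\|^2&\le-2\big\langle g^k+\dot\zeta,\ (p-q^k)-(\zeta-\tilde\zeta)\big\rangle\\&\le\frac d{dt}\|p-q^k\|^2+2C(b_k+l_k)\varepsilon+\varepsilon^2.\end{aligned}$$

The point $q^k$ lies on the boundary of $H_k$. By Lemma 3.1, the first term on the last line integrates to $b_k^2-l_k^2$.

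Put $V_k=\|p^k-\zeta(t_k)\|^2+b_k^2$ and $E_k=\int_{t_k}^{t_{k+1}}\varepsilon^2$. Then

$$V_{k+1}+\epsilon l_k^2\le V_k+2C(b_k+l_k)\sqrt{\overline hE_k}+E_k.$$

Let $\Lambda^2=\sum_{k<N}l_k^2$. Since $b_1=0$ and $b_k\le l_{k-1}$, summation gives

$$V_N\le V_1-\epsilon\Lambda^2+4C\Lambda\sqrt{\overline hE}+E.$$

Maximizing over $\Lambda$ completes the proof. □

**Theorem 4.4.** *Suppose that $\sup_k\xi_k<1$. For a given problem, the following are equivalent:*

*(a) In every infinite run, $p^k$, $\hat p^k$ and $q^k$ converge strongly to the same point of $\mathcal S$.*

*(b) For a dense set of $p\in\mathcal K$, some run from $p$ has $\inf_k\operatorname{dist}(\hat p^k,\mathcal S)=0$.*

*(c) Every finite-energy curve converges strongly to a point of $\mathcal S$.*

*(d) The sequence $\{(I+\mathcal A)^{-k}p\}$ converges strongly for every $p\in\mathcal K$.*

*Proof.* (a)⇒(b). Use zero deviations.

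(b)⇒(c). Let $\zeta$ be a finite-energy curve. Apply Lemma 4.3 to $\zeta(s+\cdot)$ and to runs given by (b) that start arbitrarily close to $\zeta(s)$. We obtain, with $C'$ independent of $s$,

$$\inf_{t\ge s}\operatorname{dist}(\zeta(t),\mathcal S)^2\le C'\int_s^\infty\varepsilon^2.$$

Hence $\liminf_{t\to\infty}\operatorname{dist}(\zeta(t),\mathcal S)=0$. For each $p^*\in\mathcal S$, monotonicity gives

$$\frac d{dt}\|\zeta-p^*\|^2\le2\langle\dot\zeta,\zeta-\tilde\zeta\rangle\le\varepsilon^2.$$

So once $\zeta$ is close to a point of $\mathcal S$ at a late time, it remains close to that point. Therefore $\zeta$ is Cauchy and its limit lies in $\mathcal S$.

(c)⇒(a). By (3.3), $\sum_k(b_k+l_k)^2<\infty$. By (4.1) and (4.2), $p(\cdot)$ is then a finite-energy curve, with $\tilde\zeta=q^k$ on $[t_k,t_{k+1})$. Moreover $v^k\to0$ and $D_k\to0$.

(c)⇔(d). Apply the equivalences just proved to the one-operator problem $0\in\mathcal Ap$ on $\mathcal K$, using parameter intervals that contain $1$. Its Kuhn–Tucker operator is again $\mathcal A$. Its runs with $v^k=0$ and $\rho_1^k=\beta_k=1$ are the sequences in (d). □

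**Corollary 4.5.** *If $\sup_k\xi_k<1$ and every $T_i$ is odd, in particular if every $T_i$ is linear, then Theorem 4.4(a) holds.*

*Proof.* The resolvent of $\mathcal A$ is odd, so Lemma 2.2 gives (d). □

## 5. Counterexamples and the Sharp Threshold

In this section, $\dim\mathcal H=\infty$.

**Example 5.1. Convex minimization along a Gaussian curve.** Let $f$ be convex and Lipschitz, with minimizer set $Z\ne\emptyset$. Take $T_n=\partial f$ and $T_i=0$ for $i<n$. Then $\mathcal S=Z\times\{0\}$, and every run satisfies

$$z^{k+1}=z^k-h_ky_n^k,\qquad y_n^k\in\partial f(x_n^k).\tag{5.1}$$

We shall build $f$ from a slowly turning curve, an idea that goes back to Hundal [15]. The Gaussian curve used here also appears in the work of Bauschke and Tung [5, 6].

Let $\{e_m\}_{m\ge0}$ be an orthonormal sequence whose closed span $\mathcal H_0$ has infinite codimension, and put

$$\Gamma(s)=e^{-s^2}\sum_{m\ge0}\frac{(\sqrt2s)^m}{\sqrt{m!}}e_m,\qquad\text{so that}\qquad\langle\Gamma(s),\Gamma(t)\rangle=e^{-(s-t)^2}.$$

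Then $\|\Gamma'\|=\sqrt2$, $\|\Gamma''\|=\sqrt{12}$, and $\Gamma(s)\rightharpoonup0$ as $s\to\infty$. For $\tau\in(0,\frac12]$ and $j\ge1$, define

$$\delta_j=\frac\tau j,\qquad s_j=\sum_{i<j}\delta_i,\qquad\alpha_j=\exp\Big(-\sum_{i<j}\delta_i^2\Big),$$

$$u_j=\alpha_j\Gamma(s_j),\qquad d_j=u_j-u_{j+1}.$$

Finally, let $Z_0=\{x:\langle d_j,x\rangle\le0\text{ for all }j\}$.

**Lemma 5.2.** *There is an absolute constant $K$ such that the following hold:*

*(a) $\|d_j\|\le1$, and $\langle d_i,u_j\rangle\le0$ for $i<j$.*

*(b) $\operatorname{dist}(z,Z_0)\ge\langle z,u_j\rangle$ for all $z$ and $j$.*

*(c) If $\|z\|\le2$ and $\langle d_j,z\rangle\le\delta_j^2$, then $\langle d_{j+1},z\rangle\le K\delta_j^2$.*

*Proof.* (a) For $t\ge0$,

$$\langle d_i,\Gamma(s_{i+1}+t)\rangle=\alpha_i\big(e^{-(t+\delta_i)^2}-e^{-t^2-\delta_i^2}\big)\le0,$$

with equality at $t=0$. In particular $d_i\perp u_{i+1}$, so $\|d_i\|\le\|u_i\|\le1$.

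(b) If $x\in Z_0$, then $\langle u_j,x\rangle$ is nondecreasing in $j$ and tends to zero. It is therefore nonpositive, and $\|z-x\|\ge\langle z-x,u_j\rangle\ge\langle z,u_j\rangle$.

(c) Taylor's formula gives $d_j/(\alpha_j\delta_j)=-\Gamma'(s_j)+O(\delta_j)$, with an absolute constant. Hence

$$d_{j+1}=\frac{\alpha_{j+1}\delta_{j+1}}{\alpha_j\delta_j}\,d_j+O(\delta_j^2),$$

and the coefficient of $d_j$ lies in $(0,1)$. □

We divide each run into stages. Put $k_0=1$, and let $k_j$ be the first index $k>k_{j-1}$ with

$$\langle d_j,z^k\rangle\le\delta_j^2.\tag{5.2}$$

*Stage $j$* consists of the indices from $k_{j-1}$ to $k_j$. If there is no such $k_j$, it consists of all remaining indices of the run. Put $K_1=2K+5$, and take $\tau$ so small that $K_1\tau^2\le\frac14$.

**Lemma 5.3.** *Suppose that $Z$ contains a point of norm at most $\tau^2$. Consider a run from $p^1$, where $\|p^1-(u_1,0)\|\le\tau^2$. Assume that*

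$$\langle z^k-z^{k_{j-1}},u_{j+1}\rangle\ge-\delta_j^2\quad\text{whenever }k\text{ belongs to stage }j.\tag{5.3}$$

*Then $\langle z^k,u_{j+1}\rangle\ge1-K_1\tau^2$ whenever $k$ belongs to stage $j$. In particular, $\operatorname{dist}(z^k,Z_0)\ge\frac34$ for every $k$.*

*Proof.* Lemma 3.1 gives $\|z^k\|\le1+3\tau^2\le2$. Initially,

$$\langle z^1,u_2\rangle\ge e^{-2\tau^2}-\tau^2\ge1-3\tau^2.$$

During stage $j$, the product $\langle z^k,u_{j+1}\rangle$ loses at most $\delta_j^2$. Replacing $u_{j+1}$ by $u_{j+2}$ at the index $k_j$ loses $\langle d_{j+1},z^{k_j}\rangle$, which is at most $K\delta_j^2$ by Lemma 5.2(c). Since $\sum_j\delta_j^2\le2\tau^2$, the first claim follows. The second follows from Lemma 5.2(b). □

Recall that an online rule determines each of $v^k$, $\beta_k$ and $\rho_i^k$ from $p^1$ and the resolvent points computed before that parameter is needed. It must produce a run from $p^1$. We assume no continuity of the rule and no bound on its memory.

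**Theorem 5.4.** *Let $\{\xi_k\}\subset[0,1]$ be arbitrary. For every online rule there is a problem as in Example 5.1 on which the run from $(u_1,0)$ is infinite and*

$$\liminf_k\operatorname{dist}(z^k,Z)>0.$$

*Proof.* We use a resisting oracle, in the manner of [19]. We construct functions $0=f_0\le f_1\le\cdots$, each a maximum of finitely many affine functions and each with minimum value $0$. Iteration $k$ is answered using $f_k$, and we arrange that

$$f_{k'}(x_n^k)=f_k(x_n^k)>0\qquad(k'\ge k).\tag{5.4}$$

This implies $\partial f_k(x_n^k)\subseteq\partial f_{k'}(x_n^k)$, so earlier answers remain valid. Because the values in (5.4) are positive, we can add a sufficiently small positive multiple of any affine function to the maximum without changing them.

At iteration $k$, the point $z^k$ and the query to the resolvent of $T_n$ are determined by the past. If $k=k_{j-1}$ for some $j$, first add the piece $\lambda\langle d_j,\cdot\rangle$, with $\lambda\in(0,1]$ small enough to preserve (5.4). Let $F$ be the current function, and let $x$ be its proximal point for the query.

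Choose a unit vector $e_k'\in\mathcal H_0^\perp$ orthogonal to $x,e_1',\dots,e_{k-1}'$, and put

$$f_k=\max\{F,\lambda'L_k\},\qquad L_k=2^{-k}\tau^2-\langle e_k',\cdot\rangle.$$

Strong convexity of the proximal objective gives

$$\|x_n^k-x\|^2\le2\rho_n^k\big(f_k(x)-F(x)\big)\le2\overline\rho\lambda'L_k(x).$$

Since $L_k(x)>0$, a small $\lambda'\in(0,1]$ ensures $L_k(x_n^k)>0$ and preserves the earlier values. The function $f_k$ vanishes at $\tau^2\sum_{i\le k}2^{-i}e_i'$. Thus $x_n^k$ is not a minimizer, $y_n^k\ne0$, and the run continues.

The function $f=\sup_kf_k$ is convex, nonnegative and $1$-Lipschitz. It vanishes at $\tau^2\sum_i2^{-i}e_i'$, a point of norm at most $\tau^2$. By (5.4), the sequence we constructed is the run of the rule on $f$.

Suppose that some stage $j$ never ends. Then $\langle d_j,z^k\rangle>\delta_j^2$ for all large $k$, whereas $\langle d_j,\cdot\rangle\le0$ on $Z$. Hence $\operatorname{dist}(z^k,Z)\ge\delta_j^2$ for all large $k$.

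Otherwise every $d_j$ is used, so $Z\subseteq Z_0$. For $k_{j-1}\le k<k_j$, the vector $y_n^k\in\partial f_k(x_n^k)$ is a nonnegative combination of $d_1,\dots,d_j$ plus an element of $\mathcal H_0^\perp$. Lemma 5.2(a) gives $\langle y_n^k,u_{j+1}\rangle\le0$. By (5.1), condition (5.3) holds, and Lemma 5.3 gives $\operatorname{dist}(z^k,Z)\ge\frac34$ for all $k$. □

When the safeguard loses enough budget, a single problem defeats all deviations, online or not.

**Theorem 5.5.** *Put $\omega_k=\min\{1-\xi_{k-1},1-\xi_k\}$ and suppose that $\sum_{k\ge2}\omega_k=\infty$. Then there are a problem as in Example 5.1 and a nonempty open set $U\subset\mathcal K$ such that every run from a point of $U$ is infinite and satisfies*

$$\operatorname{dist}(z^k,Z)\ge\tfrac34,\qquad\operatorname{dist}(x_i^k,Z)\ge\tfrac12\qquad\text{for all }i\text{ and }k.$$

*Proof.* Put $C_1=C(3+4C)$, $\lambda_1=1$ and $N_0=1$. Recursively, choose $N_j>N_{j-1}$ and then $\lambda_{j+1}$ so that

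$$\sum_{N_{j-1}<k\le N_j}\omega_k\ge\frac{16C_1^2}{\lambda_j^2\delta_j^4},\qquad\lambda_{j+1}=\min\Big\{\lambda_j,\frac{\delta_j^2}{\overline hN_j}\Big\}.$$

Let $f(x)=\sup_j\lambda_j\langle d_j,x\rangle^+$. This function is sublinear and $1$-Lipschitz, with $Z=Z_0$. Sublinearity gives $\langle y,x\rangle=f(x)$ and $\langle y,\cdot\rangle\le f$ whenever $y\in\partial f(x)$.

Let $U$ be the open ball with center $(u_1,0)$ and radius $\tau^2$, and consider a run from a point of $U$. Lemma 3.1 with $p^*=0$ shows that $\|p^k\|$, $b_k$ and $l_k$ are at most $2$. Since $b_k\le l_{k-1}$, it also gives

$$\sum_{k\ge2}\omega_k(b_k+l_k)^2\le16.\tag{5.5}$$

By (4.2), $\|x_n^k\|\le2+4C$, and therefore

$$\langle d_j,z^k\rangle\le\|z^k-x_n^k\|+\frac{\langle y_n^k,x_n^k\rangle}{\lambda_j}\le\frac{C_1(b_k+l_k)}{\lambda_j}.\tag{5.6}$$

If the run completes iteration $N_j$, then (5.5) and (5.6) show that (5.2) holds at some $k\in(N_{j-1},N_j]$. By induction, all indices of stage $j$ are at most $N_j$, whether or not the run stops.

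Lemma 5.2(a) gives $\langle y_n^k,u_{j+1}\rangle\le f(u_{j+1})\le\lambda_{j+1}$. Thus, throughout stage $j$,

$$\langle z^k-z^{k_{j-1}},u_{j+1}\rangle\ge-\overline hN_j\lambda_{j+1}\ge-\delta_j^2.$$

Lemma 5.3 now gives $\operatorname{dist}(z^k,Z)\ge\frac34$ and $\|p^k\|\ge1-K_1\tau^2$ for all $k$.

Applying Lemma 3.1 once more,

$$b_k^2,\ l_k^2\le(1+\tau^2)^2-(1-K_1\tau^2)^2\le(3+2K_1)\tau^2.$$

The constants $C$ and $\overline c$ do not depend on $\tau$. For small $\tau$ we therefore have $\|v^k\|\le\frac14$, so the run cannot stop. Decreasing $\tau$ if necessary, (4.2) gives $\|z^k-x_i^k\|\le\frac14$. □

Theorem 5.5 applies whenever $\sup_k\xi_k<1$. In that case $\{p^k\}$ converges weakly to a point of $\mathcal S$ by [7], so none of these runs is a Cauchy sequence.

We can now state the threshold.

**Theorem 5.6.** *Let $\dim\mathcal H=\infty$, and fix $n\ge1$, the intervals (2.1), and $\{\xi_k\}\subset[0,1]$. The following are equivalent:*

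*(a) $\sum_k(1-\xi_k)<\infty$.*

*(b) Some online rule produces a successful run on every problem, from every starting point.*

*If $\{\xi_k\}$ is nondecreasing, they are also equivalent to each of the following:*

*(c) For every problem and every $p\in\mathcal K$, some run from $p$ is successful.*

*(d) For every problem and every $p\in\mathcal K$, some run from $p$ stops or has $p^k$ converging strongly to a point of $\mathcal S$.*

*Proof.* Theorem 4.1 and Corollary 4.2 show that (a) implies the other three statements.

Suppose that (b) holds and (a) fails. Consider the infinite run that Theorem 5.4 provides for this rule. Since it is successful, $g^k\to0$. Hence $l_k-b_k\to0$ by (3.2) and (4.1). Since (a) fails, (3.3) gives $\liminf_kl_k=0$. By (4.2), $z^k-x_n^k\to0$ along a subsequence. As $x_n^k$ converges to a point of $Z$, this contradicts Theorem 5.4.

Finally, if $\{\xi_k\}$ is nondecreasing, then $\omega_k=1-\xi_k$. If (a) fails, Theorem 5.5 rules out (c) and (d). □

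## 6. Conclusion and Further Research

In infinite dimensions, an online choice of deviations and relaxation parameters can force strong convergence of the resolvent points exactly when the losses $1-\xi_k$ of the safeguard are summable. No online rule does the same for the base iterates. Under the uniform margin assumed in [7], strong convergence from all starting points depends only on the Kuhn–Tucker operator.

We make no claim about the speed of Rule T. Three questions remain open:

- Can the relaxation parameter be held constant?
- Does a bounded number of stored vectors suffice?
- What is the exact condition for statements (c) and (d) of Theorem 5.6 when $\{\xi_k\}$ is not monotone?
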